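\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Lp}{L_{\rm p}}
\newcommand{\Lw}{L_{\rm c}}
\newcommand{\Llin}{L^*_{\rm lin}}
\newcommand{\Rs}{\mathsf{R}}

\begin{document}

\title{Optimal Linear Shuffling for Cascaded Coded Distributed Computing on Homogeneous Hypercuboids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cascaded coded distributed computing (CDC) maps each file at $r$ nodes, computes each Reduce function at $s$ nodes, and uses this redundancy to shorten the Shuffle phase. For $r=s$, Woolsey, Chen and Ji assigned files and functions by a hypercuboid. Their communication load is within a factor $64/29$ of the optimum for this assignment on homogeneous networks, and within $8/3$ on heterogeneous networks. We keep their assignment and give a new shuffle with the following properties. 1) Its load is strictly smaller on every hypercuboid with $r\ge3$. With $m$ nodes per dimension, it tends to $(m-1)/(2m-1)$ rather than $1/2$ as $r$ grows. 2) On every homogeneous network it is exactly optimal among linear shuffles. It is optimal among all shuffles if $m=2$ or $r\le3$, and is within a factor $48/47$ of that optimum on the other homogeneous networks. 3) On heterogeneous networks it is within a factor $1+1/r$ of the optimum. All results are for the fixed hypercuboid assignment and for intermediate values that are long enough to be split into packets.
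\end{abstract}

\section{Introduction}

Coded distributed computing (CDC) \cite{li} trades computation for communication in MapReduce systems. In the Map phase, each of $K$ nodes turns its stored files into intermediate values (IVs). In the Shuffle phase, the nodes multicast coded IVs. In the Reduce phase, they evaluate their output functions. In \emph{cascaded} CDC, every file is mapped at $r$ nodes and every function is computed at $s>1$ nodes, so that the outputs can serve as the replicated inputs of a further job. Li \emph{et al.} \cite{li} found the optimal load when the functions are spread evenly over all sets of $s$ nodes. Their scheme uses $\binom Kr$ files and $\binom Ks$ functions.

Woolsey, Chen and Ji \cite{wcj} gave a design for $r=s$ that needs far fewer files and functions and allows unequal storage. The nodes form $r$ sets of sizes $x_1,\dots,x_r$, and both files and functions are indexed by the $X=\prod_ix_i$ points of a hypercuboid. Their main theorem \cite[Theorem~1]{wcj} achieves the load
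\begin{equation}\label{eq:Lc}
\Lw=\frac{X-1}{2X}+\frac{1}{X(4r-2)}\prod_{i=1}^r(x_i-1).
\end{equation}
They prove that $\Lw$ is within a factor $8/3$ of the optimal load for their assignment, and within $64/29$ when all $x_i$ equal a common value $m$.

Later constructions use placement delivery arrays \cite{jiang}, combinatorial designs \cite{chengwu,chengluo} and node grouping \cite{zhang}. They change the file or function assignment, which changes the optimal load, so they do not address the gap left in \cite{wcj}. Two general results do apply to the hypercuboid. The first is the converse of Yu \emph{et al.} \cite[Lemma~1]{yu}: if a fraction $a_{t,d}$ of the IVs is known at exactly $t$ nodes and requested by exactly $d$ others, then
\begin{equation}\label{eq:yu}
L\ge\sum_{t,d\ge1}a_{t,d}\,\frac{d}{t+d-1}.
\end{equation}
This shows that $\Lw$ is optimal for $r=2$. The second is the pair of shuffles of Wang and Wu \cite{wang} for arbitrary preset assignments, which do not go below $\Lw$ (see Remark~\ref{rem:cluster}). We know of no smaller load than $\Lw$ for this assignment. For $m=2$ and large $r$, it exceeds the lower bounds just mentioned by a factor close to $3/2$.

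\emph{Contributions:} We give a shuffle for the hypercuboid assignment whose load $\Lp$ has a closed form, together with new converse bounds. The results go beyond \cite{wcj} in the following respects.
\begin{itemize}
\item We have $\Lp<\Lw$ for every hypercuboid with $r\ge3$ (Theorem~\ref{th:ach}). The files, the functions and the Map phase are unchanged, but the IVs are split more finely. For $m=2$ the saving approaches one third of the load.
\item On homogeneous networks, $\Lp$ is the exact optimum over all linear shuffles, for any field and any packet size. It is the exact optimum over all shuffles when $m=2$ or $r\le3$. For the remaining homogeneous networks, the factor $64/29$ drops to $48/47$ (Theorem~\ref{th:hom}).
\item On heterogeneous networks, the factor $8/3$ drops to $1+1/r$. We also find the exact optimum for $r=3$ when each $x_i$ is smaller than the sum of the other two (Theorem~\ref{th:het}).
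\end{itemize}

The scheme retains the coded pairs and the last round of \cite{wcj}. It adds to each coded pair some pieces of IVs from the next round, intended for the nodes that already know the pair. Moving bits between the multicast messages of nested user sets is a known idea in index coding \cite{unal} and coded caching \cite{rama}. Here each moved piece is sent several times, once for each node that requests it, and those nodes then use it to cancel interference. The converse uses Shearer's inequality \cite{shearer} and, as in \cite{li,yu}, the fact that a node learns nothing from its own message. Its linear part uses subspace intersections as common information, a standard tool for rank inequalities \cite{hammer}.

Section~\ref{sec:model} gives the model and Section~\ref{sec:scheme} the scheme. Section~\ref{sec:results} states the load and the optimality results, and Section~\ref{sec:disc} compares them with earlier bounds. Section~\ref{sec:concl} concludes. The proofs are in the appendices.

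\paragraph*{Notation Convention}
We write $[n]=\{1,\dots,n\}$ and $[0]=\emptyset$. For a set $U$, we abbreviate $U\cup\{i\}$ to $U+i$ and $U\setminus\{i\}$ to $U-i$. The symbols $\oplus$ and $\Vert$ between bit strings denote XOR and concatenation.

\section{Network Model and Problem Formulation}\label{sec:model}

Let $r\ge2$. The $K$ nodes form disjoint sets $\Kc_1,\dots,\Kc_r$ of sizes
\[
x_1\ge x_2\ge\dots\ge x_r\ge2 .
\]
The network is \emph{homogeneous} if all $x_i$ equal $m=K/r$. A \emph{point} is a tuple $\alpha\in\Kc_1\times\dots\times\Kc_r$. Following \cite{wcj}, the $N$ files and the $Q$ functions are each divided into $X$ equal batches indexed by the points. File batch $\alpha$ and function batch $\alpha$ are both given to the nodes $\alpha_1,\dots,\alpha_r$.

Each function has one IV per file. The $QN$ IVs are independent and uniform, and each consists of $T$ symbols of a finite field. Our schemes use bits. The \emph{block} $v_{\alpha,\beta}$ collects the IVs of function batch $\alpha$ on file batch $\beta$. Thus node $k\in\Kc_i$ \emph{knows} $v_{\alpha,\beta}$ if $\beta_i=k$, and \emph{requests} it if $\alpha_i=k\ne\beta_i$.

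In a \emph{shuffle}, each node $k$ multicasts a fixed-length message $Y_k$ that is a function of the blocks it knows. Every node must recover its requested blocks from the messages and its known blocks. The load $L$ is the total length of the messages divided by $QNT$. A shuffle is \emph{linear} if every $Y_k$ is a linear function of the IV symbols.

\begin{defn}
For given $x_1,\dots,x_r$, let $L^*$ be the infimum of the load over all shuffles, all $T$ and all fields. Let $\Llin\ge L^*$ be the same infimum restricted to linear shuffles.
\end{defn}

The \emph{type} of the pair $(\alpha,\beta)$, and of its block, is $U=\{i:\alpha_i=\beta_i\}$. A block of type $U$ is requested by $r-|U|$ nodes. The fraction of blocks of this type is
\begin{equation}\label{eq:pi}
\pi(U)=\frac1X\prod_{i\notin U}(x_i-1).
\end{equation}
Let $\Uc$ be the family of nonempty proper subsets of $[r]$. Then \eqref{eq:Lc} reads
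\begin{equation}\label{eq:Lc2}
\Lw=\frac{r}{2r-1}\,\pi(\emptyset)+\sum_{U\in\Uc}\frac{\pi(U)}2 .
\end{equation}
The sum is the cost of sending $v_{\alpha,\beta}\oplus v_{\beta,\alpha}$ for each unordered pair of points with type in $\Uc$.

\section{Piggyback Approach for Cascaded CDC}\label{sec:scheme}

We start with the smallest network on which the load improves. We then describe the general scheme and apply it to a heterogeneous network.

\subsection{3-Dimensional Homogeneous Example}

\begin{example}\label{ex:cube}
Let $r=3$ and $m=2$. Write points as binary strings and nodes as $(i,0)$ and $(i,1)$ for $i\in[3]$. There are $64$ blocks. The scheme of \cite{wcj} sends one block for each of the $12$ pairs of points at Hamming distance one and each of the $12$ pairs at distance two. It sends $4.8$ blocks in total for distance three. Hence $\Lw=28.8/64=0.45$.

The XOR $v_{000,100}\oplus v_{100,000}$ is known to both $(2,0)$ and $(3,0)$. When one of them sends it, the other learns nothing. To use this idle receiver, split each distance-one block into two halves, one for each possible sender. Write $u_{\alpha,\beta}$ for the halves handled by $(3,0)$. Also cut a quarter $d_{\alpha,\beta}$ off each distance-two block. The messages of $(3,0)$ include
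\begin{align*}
&u_{000,100}\oplus u_{100,000}\oplus(d_{000,110}\Vert d_{100,010}),\\
&u_{000,010}\oplus u_{010,000}\oplus(d_{000,110}\Vert d_{010,100}).
\end{align*}
Node $(2,0)$ knows both halves in the first message, so it obtains two quarters that it requests. Node $(1,0)$ obtains $d_{000,110}$ and $d_{010,100}$ from the second message in the same way. It knows $d_{100,010}$ and $u_{100,000}$, so it can now extract $u_{000,100}$ from the first message.

Doing this for all senders and all distance-one pairs delivers a quarter of every distance-two block at no cost. The load is $(12+9+4.8)/64=129/320\approx0.4031$.
\end{example}

\subsection{General Achievable Scheme}\label{sec:general}

All lengths are measured in blocks. They are rational, and we take $T$ to be a sufficiently large multiple of their denominators.

{\bf Block Splitting:} Put $\theta_i=1/(2x_i-2)$, so that $0<\theta_1\le\dots\le\theta_r\le1/2$. For $U\in\Uc$ with complement $\{i_1<\dots<i_\gamma\}$, define
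\begin{equation}\label{eq:kappa}
\kappa(U)=\sum_{n=0}^{\gamma-1}\frac{(-1)^n\theta_{i_1}\cdots\theta_{i_n}}{|U|+n},
\qquad
\rho(U)=\frac1{|U|}-\kappa(U).
\end{equation}
Split each block $v_{\alpha,\beta}$ of type $U$ into $|U|$ equal \emph{shares}, indexed by $l\in U$. Share $l$ is handled by node $\alpha_l=\beta_l$. Split it further into a \emph{carrier} $u^l_{\alpha,\beta}$ of length $\kappa(U)$ and a \emph{rider} $d^l_{\alpha,\beta}$ of length $\rho(U)$. Riders are empty when $|U|=r-1$.

{\bf Piggyback Shuffle Method} (types in $\Uc$): Let $\alpha[i\to b]$ be the point $\alpha$ with its $i$-th coordinate replaced by $b$. Consider an unordered pair $\{\alpha,\beta\}$ of type $U\in\Uc$ and an index $l\in U$. For $i\in U-l$, let $z^{l,i}_{\alpha,\beta}$ be the concatenation, in a fixed order, of the $2(x_i-1)$ riders
\begin{equation}\label{eq:riders}
d^l_{\alpha,\beta[i\to b]}\quad\text{and}\quad d^l_{\beta,\alpha[i\to b]},\qquad b\in\Kc_i\setminus\{\alpha_i\},
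\end{equation}
padded with zeros to length $\kappa(U)$. These riders have type $U-i$, and Lemma~\ref{lem:fit} in Appendix~\ref{app:correct} shows that they fit. Node $\alpha_l$ multicasts
\begin{equation}\label{eq:msg}
u^l_{\alpha,\beta}\oplus u^l_{\beta,\alpha}\oplus\bigoplus_{i\in U-l}z^{l,i}_{\alpha,\beta}.
\end{equation}

{\bf Linear Combination Shuffle Method} (type $\emptyset$): This is the last round of \cite{wcj}. Let $\mathcal S$ contain two nodes from each $\Kc_i$. Exactly $2^r$ blocks $v_{\alpha,\beta}$ satisfy $\{\alpha_i,\beta_i\}=\mathcal S\cap\Kc_i$ for all $i$. Split each of them into $2r-1$ packets, viewed as elements of a large field of characteristic two. Every node of $\mathcal S$ multicasts $2^{r-1}$ linear combinations of those packets that it knows.

{\bf Reduce Phase:} Each node first decodes its requested riders and then its requested carriers. It solves separately for its blocks of type $\emptyset$, and then evaluates its functions.

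\begin{remark}\label{rem:cluster}
Call the set of nodes that know or request a block its \emph{cluster}. The shuffles in \cite{li,wcj,wang} encode and decode each cluster separately. No such shuffle beats $\Lw$ on a hypercuboid. Indeed, in a cluster with type in $\Uc$ some node requests half of the blocks, and for type $\emptyset$ the bound \eqref{eq:yu} gives $r/(2r-1)$ per block. The messages \eqref{eq:msg} mix different clusters.
\end{remark}

\subsection{A 3-Dimensional Heterogeneous Example}

\begin{example}\label{ex:het}
Let $(x_1,x_2,x_3)=(4,2,2)$, which is the network of \cite[Example~3]{wcj}. Then $\rho(\{1\})=1/4$ and $\rho(\{2\})=\rho(\{3\})=1/12$. These three types have $8$, $24$ and $24$ unordered pairs, so the riders save $8/4+48/12=6$ blocks. The load falls from $124.8/256=0.4875$ to $118.8/256\approx0.4641$.
\end{example}

\section{Achievable Communication Load and Optimality}\label{sec:results}

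\subsection{Achievable Communication Load}

For $U\ne[r]$, let $\iota(U)$ be the least element of $[r]\setminus U$.

\begin{theorem}\label{th:ach}
For every $r\ge2$ and $x_1\ge\dots\ge x_r\ge2$, the scheme of Section~\ref{sec:general} is a linear shuffle with load
\begin{equation}\label{eq:Lp}
\Lp=\frac{r}{2r-1}\,\pi(\emptyset)+\sum_{U\in\Uc}\frac{\pi(U)}{2^{\iota(U)}}\left(1+\frac{\iota(U)-1}{|U|}\right).
\end{equation}
We have $\Lp=\Lw$ for $r=2$ and $\Lp<\Lw$ for $r\ge3$. Moreover,
\begin{equation}\label{eq:Lpupper}
\Lp<\frac{x_1-1}{2x_1-1}+\frac1{4r-2}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:ach} for the load and Appendix~\ref{app:correct} for decodability.
\end{IEEEproof}

\subsection{Optimality}

\begin{theorem}\label{th:hom}
Consider a homogeneous network with $r\ge2$ and $m=K/r\ge2$.
\begin{itemize}
\item[(a)] The optimal linear load is $\Llin=\Lp$, and its value is
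\begin{equation}\label{eq:closed}
\frac{r}{2r-1}\Big(1-\frac1m\Big)^{r}
+\frac{r(m-1)}{m^r}\int_0^1\frac{\big((m-1)t+\frac{1+t}2\big)^{r-1}-\big((m-1)t\big)^{r-1}}{1+t}\,dt .
\end{equation}
\item[(b)] If $m=2$ or $r\le3$, then $L^*=\Lp$.
\item[(c)] For all $r$ and $m$,
\begin{equation}\label{eq:gap}
L^*\ge\Lp-\frac1{4(r-1)}\left(\frac1{2r-1}-\frac1{K-m+1}\right)\Big(1-\frac1m\Big)^r
\ge\Big(1-\frac1{4r(r-1)}\Big)\Lp .
\end{equation}
Together with (b), this gives $\Lp\le\frac{48}{47}L^*$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:hom}.
\end{IEEEproof}

\begin{theorem}\label{th:het}
Consider any network with $r\ge2$ and $x_1\ge\dots\ge x_r\ge2$, and let
\begin{equation}\label{eq:Lambda}
\Lambda=\sum_{i=1}^r\frac{x_i-1}{2x_i}\prod_{j<i}\frac1{2x_j}.
\end{equation}
\begin{itemize}
\item[(a)] We have $\Lambda\le L^*\le\Lp<\Lambda+\frac1{4r-2}$ and $\Lp<(1+\frac1r)L^*$.
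\item[(b)] If $r=3$, then $L^*\ge\Lw-\frac{K-3}{8X}$, with equality if $x_1<x_2+x_3$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:het}.
\end{IEEEproof}

\subsection{Optimality Example}

\begin{example}
We illustrate the converse on Example~\ref{ex:cube}, measuring entropy in blocks. Choose $c$ dimensions and reveal every $v_{\alpha,\beta}$ such that $\alpha$ and $\beta$ differ in a chosen dimension. Let $g_c$ be the remaining entropy of all messages, and $f_c$ that of the messages from one dimension that was not chosen. Average both over all choices. Lemma~\ref{lem:step} gives
\[
2g_0\ge32+g_1+f_0,\qquad 2g_1\ge16+g_2+f_1,\qquad 2g_2\ge8+f_2 .
\]
Subadditivity, in the form \eqref{eq:Gamma}, gives $g_0\le3f_0$ and $g_2\le2f_1+f_2$. Therefore $2g_1\ge16+\frac32g_2-\frac12f_2\ge22$ and $5g_0\ge96+3g_1\ge129$. So every shuffle sends at least $25.8$ blocks, as many as in Example~\ref{ex:cube}.
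\end{example}

\section{Discussions}\label{sec:disc}

We first compare with the scheme of \cite{li}, which uses a different assignment. For $r=s\le K/2$, its load is
\begin{equation}\label{eq:L1}
L_1(r,r)=\sum_{\gamma=1}^r\frac{\binom r\gamma\binom{K-r}\gamma}{\binom Kr}\cdot\frac{\gamma}{r+\gamma-1}.
\end{equation}
By \cite[Corollary~2]{wcj}, $\Lw$ is asymptotically no larger than $L_1(r,r)$ when $r=o(K)$. The new shuffle extends this to $r$ proportional to $K$.

\begin{corollary}\label{cor:li}
On every homogeneous network, $\Lp<L_1(r,r)+\frac4{9r}$. For fixed $m$ and $r\to\infty$, both $\Lp$ and $L_1(r,r)$ tend to $\frac{m-1}{2m-1}$, whereas $\Lw$ tends to $\frac12$.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:cor}.
\end{IEEEproof}

\subsection{Homogeneous Cascaded CDC}

Table~\ref{tab} lists the bounds for several networks. The row $(3,3)$ is \cite[Example~2]{wcj}, whose optimal load is now seen to be $29/60$. Both the scheme and the converse had to be improved to close the gap.

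\begin{table}[ht]
\centering
\caption{Bounds on $L^*$, rounded to four decimals}\label{tab}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
 & \multicolumn{3}{c|}{Lower bounds} & \multicolumn{2}{c|}{Achievable loads}\\
\hline
$(r,m)$ & \cite{wcj} & \cite{yu} & Theorem~\ref{th:hom} & $\Lp=\Llin$ & $\Lw$ \cite{wcj}\\
\hline
$(3,2)$ & 0.3281 & 0.3875 & 0.4031 & 0.4031 & 0.4500\\
$(3,3)$ & 0.3937 & 0.4741 & 0.4833 & 0.4833 & 0.5111\\
$(4,2)$ & 0.3320 & 0.3732 & 0.3899 & 0.3899 & 0.4732\\
$(4,3)$ & 0.3973 & 0.4536 & 0.4620 & 0.4627 & 0.5079\\
$(6,2)$ & 0.3333 & 0.3593 & 0.3719 & 0.3719 & 0.4929\\
\hline
\end{tabular}
\end{table}

\subsection{Heterogeneous Cascaded CDC}

For Example~\ref{ex:het}, the interval containing $L^*$ shrinks from about $[0.4354,0.4875]$, given by \eqref{eq:yu} and \eqref{eq:Lc}, to about $[0.4484,0.4641]$. Equal shares are not always best on heterogeneous networks. For $(x_1,x_2,x_3)=(3,2,2)$ we have $\Lp=\Lw-\frac1{32}$, while the unequal shares used for Theorem~\ref{th:het}(b) attain $L^*=\Lw-\frac1{24}$.

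\section{Conclusion}\label{sec:concl}

Coding across rounds lowers the load of the cascaded hypercuboid design for all $r\ge3$. On homogeneous networks the resulting load is the exact linear optimum, and it is the exact optimum over all shuffles when $m=2$ or $r\le3$. Two questions remain open. We have not excluded a nonlinear gain when $m\ge3$ and $r\ge4$, although it is at most a fraction $1/(4r(r-1))$ of the load. We have also not determined the exact optimum for general heterogeneous networks.

\appendices

\section{Proof of Theorem~\ref{th:ach}}\label{app:ach}

For each set $\mathcal S$, the Linear Combination method sends $2r\cdot2^{r-1}/(2r-1)$ blocks and delivers $2^r$ blocks. This gives the first term of \eqref{eq:Lp}.

There are $X^2\pi(U)/2$ unordered pairs of type $U\in\Uc$, and each produces $|U|$ messages of length $\kappa(U)$. So the Piggyback method has load
\begin{equation}\label{eq:pigload}
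\frac12\sum_{U\in\Uc}|U|\,\pi(U)\,\kappa(U).
\end{equation}
Substitute \eqref{eq:kappa}. In the term indexed by $(U,n)$, put $J=\{i_1,\dots,i_n\}$ and $U'=U\cup J$. By \eqref{eq:pi}, $\pi(U)\theta_{i_1}\cdots\theta_{i_n}=2^{-n}\pi(U')$. Since $\iota(U')=i_{n+1}$, the pairs $(U,n)$ correspond bijectively to the pairs $(U',J)$ with $U'\in\Uc$, $J\subseteq[\iota(U')-1]$ and $J\ne U'$. A term with $J=U'$ would vanish in the next display, so \eqref{eq:pigload} equals
\[
\frac12\sum_{U'\in\Uc}\pi(U')\sum_{J\subseteq[\iota(U')-1]}\Big(-\frac12\Big)^{|J|}\Big(1-\frac{|J|}{|U'|}\Big).
\]
We have $\sum_{J\subseteq[n]}(-\frac12)^{|J|}=2^{-n}$ and $\sum_{J\subseteq[n]}|J|(-\frac12)^{|J|}=-n2^{-n}$. This proves \eqref{eq:Lp}.

The coefficient of $\pi(U)$, $U\in\Uc$, in \eqref{eq:Lp} is $1/2$ if $\iota(U)=1$. Otherwise it is at most $2^{1-\iota(U)}\le1/2$, because $|U|\ge\iota(U)-1$. For $r=2$ both coefficients equal $1/2$. For $r\ge3$ the coefficient of $\pi(\{1,2\})$ is $1/4$. The comparison with $\Lw$ now follows from \eqref{eq:Lc2}.

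To prove \eqref{eq:Lpupper}, group the types by $\iota(U)$ to write \eqref{eq:Lambda} as $\Lambda=\sum_{U\ne[r]}\pi(U)2^{-\iota(U)}$. Then
\[
\Lp-\Lambda=\frac{\pi(\emptyset)}{4r-2}+\sum_{U\in\Uc}\frac{\iota(U)-1}{2^{\iota(U)}}\cdot\frac{\pi(U)}{|U|}.
\]
The factor $(\iota(U)-1)2^{-\iota(U)}$ is at most $1/4$, and it vanishes unless $1\in U$. Hence the last sum is at most $h_1/4$, where $h_l=\sum_{U\subseteq[r]:\,l\in U}\pi(U)/|U|$. If $1\in U$ and $l\notin U$, replacing $1$ by $l$ multiplies $\pi(U)$ by $(x_1-1)/(x_l-1)\ge1$. So $h_1\le h_l$ for all $l$. Since $\sum_lh_l=1-\pi(\emptyset)$, we obtain
\begin{equation}\label{eq:additive}
\Lp-\Lambda\le\frac{\pi(\emptyset)}{4r-2}+\frac{1-\pi(\emptyset)}{4r}<\frac1{4r-2}.
\end{equation}
Finally, $\frac{x_i-1}{2x_i}\le\frac{x_1-1}{2x_1-1}\big(1-\frac1{2x_i}\big)$. Inserting this in \eqref{eq:Lambda} gives a telescoping sum, and
\begin{equation}\label{eq:Lambdaupper}
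\Lambda\le\frac{x_1-1}{2x_1-1}\Big(1-\frac1{2^rX}\Big),
\end{equation}
with equality on homogeneous networks. Now \eqref{eq:Lpupper} follows from \eqref{eq:additive} and \eqref{eq:Lambdaupper}.

\section{Correctness of the Scheme}\label{app:correct}

\begin{lemma}\label{lem:fit}
For $U\in\Uc$, both $\kappa(U)$ and $\rho(U)$ are nonnegative. If also $|U|\le r-2$ and $i\notin U$, then $2(x_i-1)\rho(U)\le\kappa(U+i)$.
\end{lemma}
\begin{IEEEproof}
The terms of \eqref{eq:kappa} alternate in sign and decrease in magnitude, so $0\le\kappa(U)\le1/|U|$. For $\gamma\ge2$, removing the term $n=0$ gives
\begin{equation}\label{eq:rec}
\rho(U)=\theta_{i_1}\kappa(U+i_1).
\end{equation}
It therefore suffices to show that $\theta_{i_n}\kappa(U+i_n)$ is nondecreasing in $n$.

Fix $1\le n<\gamma$. The ordered complements of $U+i_n$ and $U+i_{n+1}$ differ only in position $n$, where they contain $i_{n+1}$ and $i_n$, respectively. Let $\psi(z)$ be the sum \eqref{eq:kappa} for either set, with the $\theta$ in that position replaced by $z$. The function $\psi$ is affine. Also $\psi(0)\ge0$, since $\psi(0)$ is again an alternating sum of decreasing terms. Hence
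\[
\theta_{i_{n+1}}\kappa(U+i_{n+1})-\theta_{i_n}\kappa(U+i_n)
=\theta_{i_{n+1}}\psi(\theta_{i_n})-\theta_{i_n}\psi(\theta_{i_{n+1}})
=(\theta_{i_{n+1}}-\theta_{i_n})\psi(0)\ge0 .
\]
\end{IEEEproof}

\emph{Encoding.} The file indices in \eqref{eq:msg} are $\alpha$, $\beta$, $\alpha[i\to b]$ and $\beta[i\to b]$ with $i\ne l$. All have $l$-th coordinate $\alpha_l$, so the sender knows every term.

\emph{Decoding riders.} Let $i\in U-l$. In \eqref{eq:msg}, every file index outside $z^{l,i}_{\alpha,\beta}$ has $i$-th coordinate $\alpha_i$. Thus node $\alpha_i$ recovers $z^{l,i}_{\alpha,\beta}$. Now suppose that node $\alpha_i$ requests a nonempty rider $d^l_{\alpha,\beta'}$ of type $U'$. Then $l\in U'$, $i\notin U'$ and $|U'|\le r-2$. With $\beta=\beta'[i\to\alpha_i]$, the pair $\{\alpha,\beta\}$ has type $U'+i\in\Uc$, and the rider is part of $z^{l,i}_{\alpha,\beta}$. So every node recovers all of its requested riders.

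\emph{Decoding carriers.} A carrier $u^l_{\alpha,\beta}$ of type $U$ is requested by the nodes $\alpha_j$ with $j\notin U$. Such a node knows $u^l_{\beta,\alpha}$ and all the riders $d^l_{\beta,\alpha[i\to b]}$ in \eqref{eq:riders}. It requests all the riders $d^l_{\alpha,\beta[i\to b]}$, so it has already decoded them. It therefore obtains $u^l_{\alpha,\beta}$ from \eqref{eq:msg}.

These arguments need only that the riders fit and that they are empty for $|U|=r-1$. They remain valid if the lengths also depend on $l$.

\emph{Decoding type $\emptyset$.} Fix $\mathcal S$ and $k\in\mathcal S\cap\Kc_i$. Node $k$ knows half of the $2^r$ blocks and requests the others. It obtains a square linear system in $(2r-1)2^{r-1}$ packets. For each requested block $v_{\alpha,\beta}$, allot one packet to node $\beta_i$ and two packets to each node $\beta_j$ with $j\ne i$. This allots exactly $2^{r-1}$ packets to each node of $\mathcal S\setminus\{k\}$, all known to that node. If the nodes send these packets uncoded, the system matrix is a permutation matrix. So its determinant is a nonzero polynomial over $\mathbb F_2$ in the coding coefficients. The product of these polynomials over $k\in\mathcal S$ is nonzero at some point over every sufficiently large extension of $\mathbb F_2$. With these coefficients all nodes decode. The whole shuffle is linear over $\mathbb F_2$.

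\section{Proof of Theorem~\ref{th:hom}}\label{app:hom}

The lemmas of this appendix hold for arbitrary $x_1\ge\dots\ge x_r\ge2$. Fix a shuffle of load $L$. Normalize entropy so that the collection $V$ of all blocks has entropy $1$. For a set $A$ of pairs $(\alpha,\beta)$, let $V_A$ be its blocks, so that $H(V_A)=|A|/X^2$. For $k\in\Kc_i$ and $U\subseteq[r]$, define
\begin{gather*}
M_k=\{(\alpha,\beta):\beta_i=k\},\qquad W_k=\{(\alpha,\beta):\alpha_i=k\ne\beta_i\},\qquad S_k=M_k\cup W_k,\\
E_i=\{(\alpha,\beta):\alpha_i\ne\beta_i\},\qquad E_U=\bigcup_{i\in U}E_i .
\end{gather*}
The sets $W_k$, $k\in\Kc_i$, partition $E_i$. Let $Y$ denote all messages, $Y_{(i)}$ those sent by $\Kc_i$, and $Y_{(-i)}$ the others. Put
\begin{gather*}
g(U)=H(Y\mid V_{E_U}),\qquad f_i(U)=H(Y_{(i)}\mid V_{E_U}),\qquad \sigma_k(U)=I(Y;V_{M_k}\mid Y_k,V_{E_U}),\\
w_i(U)=H(V_{E_i\setminus E_U})=\sum_{U'\supseteq U,\ i\notin U'}\pi(U').
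\end{gather*}
Then $L\ge g(\emptyset)$. Since $g(U)\le\sum_lf_l(U)$ and $f_l(U)\le f_l(U-l)$, we have
\begin{equation}\label{eq:Gamma}
\Gamma(U):=\sum_{l=1}^rf_l(U-l)-g(U)\ge0 .
\end{equation}

The first lemma is a form of Shearer's inequality \cite{shearer}, with the usual chain rule proof.

\begin{lemma}\label{lem:shearer}
For every function $Z$ of $V$, every set $A$ of pairs and every $i\in[r]$,
\[
\sum_{k\in\Kc_i}I(Z;V_{S_k}\mid V_A)\le I(Z;V\mid V_A)+I(Z;V_{E_i}\mid V_A).
\]
\end{lemma}
\begin{IEEEproof}
Order the pairs so that those in $E_i$ come first. For a pair $e$, let $n_e=I(Z;V_e\mid V_{<e},V_A)$, where $V_{<e}$ denotes the earlier blocks. As the blocks are independent, conditioning on fewer earlier blocks cannot increase this quantity. The chain rule therefore gives $I(Z;V_{S_k}\mid V_A)\le\sum_{e\in S_k}n_e$. A pair in $E_i$ lies in two of the sets $S_k$, $k\in\Kc_i$, and every other pair lies in one. So the left side is at most $\sum_en_e+\sum_{e\in E_i}n_e$, which is the right side.
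\end{IEEEproof}

\begin{lemma}\label{lem:step}
For $i\notin U$,
\[
\Delta_i(U):=2g(U)-g(U+i)-f_i(U)-w_i(U)\ \ge\ \sum_{k\in\Kc_i}\sigma_k(U)\ \ge\ 0 .
\]
\end{lemma}
\begin{IEEEproof}
The message $Y_k$ is a function of $V_{M_k}$, and $V_{W_k}$ is a function of $(Y,V_{M_k})$. Hence
\[
I(Y;V_{S_k}\mid V_{E_U})=H(Y_k\mid V_{E_U})+\sigma_k(U)+H(V_{W_k\setminus E_U}).
\]
The sum over $k\in\Kc_i$ is at least $f_i(U)+\sum_k\sigma_k(U)+w_i(U)$. By Lemma~\ref{lem:shearer} with $Z=Y$ and $A=E_U$, it is at most $g(U)+\big(g(U)-g(U+i)\big)$.
\end{IEEEproof}

The next lemma shows that the blocks of type $\emptyset$ force slack in these inequalities when $|U|=1$. Write
\[
\Gamma_l=\Gamma(\{l\}),\qquad \tau_i=\sum_{k\in\Kc_i}\sum_{l\ne i}\sigma_k(\{l\}),\qquad \Gamma_*=\sum_l\Gamma_l,\qquad\tau_*=\sum_i\tau_i .
\]

\begin{lemma}\label{lem:top}
Every shuffle satisfies $r\pi(\emptyset)\le C\,\Gamma_*+\tau_*$ with $C=K-x_r+1$. A linear shuffle whose transmitted symbols are linearly independent satisfies this with $C=2r-1$.
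\end{lemma}
\begin{IEEEproof}
By subadditivity,
\begin{equation}\label{eq:common}
I(Y_{(l)};Y_{(-l)},V_{E_l})=f_l(\emptyset)+H(Y_{(-l)}\mid V_{E_l})-g(\{l\})\le\Gamma_l .
\end{equation}
Fix $i$. For $k\in\Kc_i$, let $W_k^\circ$ be the set of pairs of type $\emptyset$ in $W_k$. These sets are disjoint and lie in every $E_l$, and $\sum_{k\in\Kc_i}H(V_{W_k^\circ})=\pi(\emptyset)$.

\emph{General shuffles.} Expand $H(V_{W_k^\circ})=I(V_{W_k^\circ};Y\mid V_{M_k})$ by the chain rule over the dimensions, starting with $Y_{(i)}$. The blocks $V_{W_k^\circ}$ and the messages of $\Kc_i\setminus\{k\}$ depend only on blocks outside $M_k$. So the first term is at most $I(V_{W_k^\circ};Y_{(i)})$. By independence of the blocks and \eqref{eq:common}, these terms sum over $k$ to at most $I(V_{E_i};Y_{(i)})\le\Gamma_i$. The term of a dimension $l\ne i$ is at most
\[
I(Y_{(l)};Y_{(-l)},V_{E_l},V_{M_k})\le\Gamma_l+I(Y_{(l)};V_{M_k}\mid Y_{(-l)},V_{E_l})\le\Gamma_l+\sigma_k(\{l\}),
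\]
where the last step uses that $Y_k$ is part of $Y_{(-l)}$. Thus $\pi(\emptyset)\le\Gamma_i+x_i\sum_{l\ne i}\Gamma_l+\tau_i$. After summing over $i$, the coefficient of $\Gamma_l$ is $1+K-x_l\le K-x_r+1$.

\emph{Linear shuffles.} Identify each linear function of $V$ with the span of its linear forms, and normalize dimension in the same way as entropy. Mutual information is then the dimension of an intersection. Let $\Rs_k$, $\Rs_{(l)}$, $\Rs_{(-l)}$, $\Rs$ and $\langle A\rangle$ be the spaces of $Y_k$, $Y_{(l)}$, $Y_{(-l)}$, $Y$ and $V_A$. By hypothesis $\Rs=\bigoplus_k\Rs_k$. Define
\[
\bar\Rs_l=\Rs_{(l)}\cap\big(\Rs_{(-l)}+\langle E_l\rangle\big),
\qquad
\mathsf Z=\Rs_{(i)}\oplus\bigoplus_{l\ne i}\bar\Rs_l .
\]
By \eqref{eq:common}, $\dim\bar\Rs_l\le\Gamma_l$. We use the following immediate fact twice:
\begin{equation}\label{eq:component}
\text{the $\Rs_{(l)}$-component of any form in $\Rs\cap(\Rs_{(-l)}+\langle E_l\rangle)$ lies in $\bar\Rs_l$.}
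\end{equation}

For $k\in\Kc_i$, let $\mathsf P_k=\Rs\cap\langle M_k\cup W_k^\circ\rangle$. Decodability gives
\[
\dim\mathsf P_k=I(Y;V_{M_k},V_{W_k^\circ})\ge\dim\Rs_k+H(V_{W_k^\circ}).
\]
For $l\ne i$, the space $\Rs\cap\langle M_k\cup E_l\rangle$ contains both $\mathsf P_k$ and $\mathsf B_{k,l}=\Rs\cap(\Rs_k+\langle E_l\rangle)$. The codimension of $\mathsf B_{k,l}$ in it is
\[
I(Y;V_{M_k},V_{E_l})-I(Y;Y_k,V_{E_l})=\sigma_k(\{l\}).
\]
Hence $\mathsf P_k\cap\bigcap_{l\ne i}\mathsf B_{k,l}$ has codimension at most $\sum_{l\ne i}\sigma_k(\{l\})$ in $\mathsf P_k$. Since $\Rs_k\subseteq\Rs_{(-l)}$ for $l\ne i$, fact \eqref{eq:component} shows that this intersection lies in $\mathsf Z\cap\langle S_k\rangle$. Summing over $k$ gives
\begin{equation}\label{eq:linlower}
\sum_{k\in\Kc_i}\dim(\mathsf Z\cap\langle S_k\rangle)\ge\dim\Rs_{(i)}+\pi(\emptyset)-\tau_i .
\end{equation}

On the other hand, \eqref{eq:component} with $l=i$ gives $\mathsf Z\cap\langle E_i\rangle\subseteq\bigoplus_{l=1}^r\bar\Rs_l$. Apply Lemma~\ref{lem:shearer} with $A=\emptyset$ to the function of $V$ defined by $\mathsf Z$. It bounds the left side of \eqref{eq:linlower} by
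\[
\dim\mathsf Z+\dim(\mathsf Z\cap\langle E_i\rangle)\le\dim\Rs_{(i)}+\sum_{l\ne i}\Gamma_l+\sum_{l=1}^r\Gamma_l .
\]
Thus $\pi(\emptyset)\le\Gamma_i+2\sum_{l\ne i}\Gamma_l+\tau_i$. Summing over $i$ gives $C=2r-1$.
\end{IEEEproof}

We now combine the inequalities. For $0\le c<r$, put
\begin{equation}\label{eq:y}
y_c=\int_0^1\frac{t^{r-1-c}}{1+t}\Big(\frac{1+t}2\Big)^cdt,
\end{equation}
and define
\begin{equation}\label{eq:L0}
L_0=\frac r{2r-1}\,\pi(\emptyset)+\sum_{U\in\Uc}(r-|U|)\,y_{|U|}\,\pi(U).
\end{equation}

\begin{lemma}\label{lem:L0}
Every hypercuboid satisfies $\Llin\ge L_0$ and
\[
L^*\ge L_0-\frac{\pi(\emptyset)}{4(r-1)}\left(\frac1{2r-1}-\frac1{K-x_r+1}\right).
\]
If $r\le3$, then $L^*\ge L_0$.
\end{lemma}
\begin{IEEEproof}
Let $\mu_0,\dots,\mu_r\ge0$. Put $\lambda_c=\mu_c+\mu_{c+1}$ for $0\le c<r$, and $\lambda_{-1}=0$. Suppose that
\begin{equation}\label{eq:dual}
2(r-c)\lambda_c-c\lambda_{c-1}-\mu_c=\begin{cases}1,&c=0,\\0,&0<c<r.\end{cases}
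\end{equation}
Consider
\[
\Phi=\sum_{U\ne[r]}\sum_{i\notin U}\lambda_{|U|}\Delta_i(U)+\sum_{U\subseteq[r]}\mu_{|U|}\Gamma(U).
\]
All terms are nonnegative. Keeping those with $|U|=1$, and using Lemma~\ref{lem:step} and $\lambda_1\ge\mu_1$, gives $\Phi\ge\mu_1(\tau_*+\Gamma_*)$.

Next expand $\Phi$. For $i\notin U$ and $|U|=c$, the coefficient of $f_i(U)$ is $-\lambda_c+\mu_c+\mu_{c+1}=0$. For $c<r$, the coefficient of $g(U)$ is the left side of \eqref{eq:dual}. The coefficient of $g([r])$ is nonpositive. Hence $\Phi\le g(\emptyset)-\sum_{U\ne[r]}\sum_{i\notin U}\lambda_{|U|}w_i(U)$. Substituting the expression for $w_i(U)$ yields
\begin{equation}\label{eq:master}
L\ge\sum_{U\ne[r]}(r-|U|)\,\hat y_{|U|}\,\pi(U)+\mu_1(\tau_*+\Gamma_*),
\qquad \hat y_c=\sum_{j=0}^c\binom cj\lambda_j .
\end{equation}

For $r=2$ take $\mu=(\frac13,0,\frac16)$, which gives $\hat y=(\frac13,\frac12)$. For $r=3$ take $\mu=(\frac15,0,\frac1{20},\frac1{40})$, which gives $\hat y=(\frac15,\frac14,\frac38)$. Both choices satisfy \eqref{eq:dual}, and both have $\hat y_0=1/(2r-1)$ and $\hat y_c=y_c$ for $c\ge1$. So $L^*\ge L_0$ for $r\le3$.

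For general $r$, take
\[
\mu_c=\int_0^1\frac{2t^{r-c}}{(1+t)^2}\Big(\frac{1-t}2\Big)^cdt,
\qquad\text{so that}\qquad
\lambda_c=\int_0^1\frac{t^{r-1-c}}{1+t}\Big(\frac{1-t}2\Big)^cdt .
\]
The left side of \eqref{eq:dual} is then the integral over $[0,1]$ of the derivative of $\frac{2t^{r-c}}{1+t}\big(\frac{1-t}2\big)^c$, so \eqref{eq:dual} holds. The binomial theorem gives $\hat y_c=y_c$ for all $c$. The case $c=0$ of \eqref{eq:dual} gives $\hat y_0=\lambda_0=(1-\mu_1)/(2r-1)$. Lemma~\ref{lem:top} gives $\tau_*+\Gamma_*\ge r\pi(\emptyset)/C$. Therefore \eqref{eq:master} implies
\[
L\ge L_0-r\mu_1\pi(\emptyset)\Big(\frac1{2r-1}-\frac1C\Big).
\]
In a linear shuffle, we may delete transmitted symbols one at a time until the rest form a basis of their span. This preserves decodability and does not increase the load. We can then use $C=2r-1$, which gives $\Llin\ge L_0$. For a general shuffle, use $C=K-x_r+1$ and the estimate
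\[
\mu_1=\int_0^1\frac{t^{r-1}(1-t)}{(1+t)^2}\,dt\le\frac14\int_0^1t^{r-2}(1-t)\,dt=\frac1{4r(r-1)},
\]
which follows from $(1+t)^2\ge4t$.
\end{IEEEproof}

{\bf Proof of Theorem~\ref{th:hom}:} We show that $L_0=\Lp$ on a homogeneous network. There $\pi(U)$ and $\kappa(U)$ depend only on $c=|U|$, so write them as $\pi_c$ and $\kappa_c$. Put $\ell_c=\pi_c\kappa_c/2$ for $1\le c<r$, and $\ell_r=0$. By \eqref{eq:rec}, $\kappa_{r-1}=1/(r-1)$ and $\theta_1\pi_c=\pi_{c+1}/2$, we have
\[
\pi_c=c\,(2\ell_c+\ell_{c+1}),\qquad1\le c<r .
\]
Integrating the derivative of $t^{r-c}\big(\frac{1+t}2\big)^{c-1}$ over $[0,1]$ gives
\[
2(r-c)y_c+(c-1)y_{c-1}=1,\qquad1\le c<r .
\]
Using these two identities and $(r-c+1)\binom r{c-1}=c\binom rc$, we obtain
\[
\sum_{c=1}^{r-1}\binom rc(r-c)y_c\pi_c
=\sum_{c=1}^{r-1}\binom rc\,c\,\ell_c\big(2(r-c)y_c+(c-1)y_{c-1}\big)
=\sum_{c=1}^{r-1}\binom rc\,c\,\ell_c .
\]
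The left side is the sum in \eqref{eq:L0}, and the right side is \eqref{eq:pigload}. Hence $L_0=\Lp$.

Theorem~\ref{th:ach} and Lemma~\ref{lem:L0} now give $\Llin=\Lp$. To obtain \eqref{eq:closed}, insert $\pi_c=(m-1)^{r-c}/m^r$ and $(r-c)\binom rc=r\binom{r-1}c$ in \eqref{eq:L0}, and sum under the integral \eqref{eq:y}. This proves (a).

Lemma~\ref{lem:L0} also gives the case $r\le3$ of (b) and the first inequality of \eqref{eq:gap}. If $m=2$, then $K-m+1=2r-1$, which completes (b). The second inequality of \eqref{eq:gap} follows from $\Lp\ge\frac r{2r-1}\pi(\emptyset)$. Finally, $4r(r-1)\ge48$ for $r\ge4$, which completes (c).

\section{Proof of Theorem~\ref{th:het}}\label{app:het}

(a) Lemma~\ref{lem:step} with $U=[i-1]$ gives
\[
2g([i-1])-g([i])\ge w_i([i-1])=\frac{x_i-1}{x_i}\prod_{j<i}\frac1{x_j}.
\]
Multiply by $2^{-i}$ and sum over $i\in[r]$. The left side telescopes to $g(\emptyset)-2^{-r}g([r])\le L$, so $L^*\ge\Lambda$. The additive bound is \eqref{eq:additive}.

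For the factor $1+1/r$, keep the first two terms of \eqref{eq:Lambda} to get $\Lambda\ge\frac12-\frac3{8x_1}\ge\frac5{16}$. If $r\ge3$, then $\frac r{4r-2}\le\frac3{10}<\Lambda$, so $\Lp<(1+\frac1r)\Lambda$. If $r=2$, then $\Lp=\Lw=L_0=L^*$ by Lemma~\ref{lem:L0}.

(b) For $r=3$ we have $y_1=\frac14$ and $y_2=\frac38$. Comparing \eqref{eq:L0} with \eqref{eq:Lc2} gives
\[
L_0=\Lw-\frac18\sum_{|U|=2}\pi(U)=\Lw-\frac{K-3}{8X},
\]
and $L^*\ge L_0$ by Lemma~\ref{lem:L0}.

Suppose that $x_1<x_2+x_3$. Then the numbers $n_i=x_i-1$ satisfy $n_l\le n_i+n_j$ whenever $\{i,j,l\}=[3]$. Run the scheme of Section~\ref{sec:general} with the following lengths. A block of type $\{l\}$ has a rider of length
\[
\rho_l=\frac{n_i+n_j-n_l}{4n_in_j}\in\Big[0,\frac12\Big]
\]
and a carrier of length $1-\rho_l$. In a block of type $\{l,i\}$, share $l$ has no rider and has length $2n_i\rho_l=(n_i+n_j-n_l)/(2n_j)$. The two shares of such a block have total length $1$, and the riders fit exactly. So the shuffle is valid by Appendix~\ref{app:correct}. Its saving over $\Lw$ is
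\[
\frac12\sum_{l=1}^3\pi(\{l\})\rho_l=\frac{n_1+n_2+n_3}{8X}=\frac{K-3}{8X}.
\]

\section{Proof of Corollary~\ref{cor:li}}\label{app:cor}

By \eqref{eq:L1}, $L_1(r,r)=\mathbb E\big[\frac\gamma{r+\gamma-1}\big]$ for a hypergeometric variable $\gamma$. The variable $z=\gamma/r$ has mean $\bar z=1-1/m\ge1/2$ and variance at most $1/(4r)$. Take expectations in the identity
\[
\frac z{1+z}=\frac{\bar z}{1+\bar z}+\frac{z-\bar z}{(1+\bar z)^2}-\frac{(z-\bar z)^2}{(1+\bar z)^2(1+z)} .
\]
This gives $L_1(r,r)\ge\mathbb E\big[\frac z{1+z}\big]\ge\frac{m-1}{2m-1}-\frac1{9r}$. With \eqref{eq:Lpupper} and $\frac1{4r-2}\le\frac1{3r}$, we obtain $\Lp<L_1(r,r)+\frac4{9r}$.

Now fix $m$ and let $r\to\infty$. Jensen's inequality gives $L_1(r,r)\le\bar z/(1+\bar z-1/r)$, so $L_1(r,r)\to\frac{m-1}{2m-1}$. The load $\Lp$ has the same limit by Theorem~\ref{th:het}(a) and the equality case of \eqref{eq:Lambdaupper}. The limit $\Lw\to\frac12$ follows from \eqref{eq:Lc}.

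\end{document}
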